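# One Relay per Unmatched Input – The Least Number of Non-Lipschitz Injections in Exact Unknown Input Observers

Claude

*Autonomous unpublished manuscript*

**Summary.** Higher order sliding mode observers for linear time-invariant systems with bounded unknown inputs spend one non-Lipschitz injection on every integrator of the infinite zero structure. This paper determines how many injections are needed to estimate these states exactly. The system is strongly detectable. The observer is finite-dimensional, may be time-varying, and has locally bounded injections and a locally Lipschitz output map. The answer is the number $k$ of infinite zeros of order at least two, whatever these orders are. It is attained by linear dynamics and $k$ relays. In particular, $q$ integrators driven by a single relay form a robust exact differentiator of order $q-1$. For strongly observable systems with $k\ge1$, the same number of injections, with scheduled gains, recovers the entire state in any prescribed time. The switching functions are smooth, time-varying and highly oscillatory, and the results are existence statements rather than tuning rules.

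## 1 Introduction

The structure of an unknown input observer depends on how the inputs reach the outputs. Under strong detectability and the rank condition of Hautus [2], a linear observer exists. So does a first order sliding mode observer, in which one switching term counteracts each input [3]. Without the rank condition, the state depends on derivatives of the output. These are commonly obtained from Levant's robust exact differentiator [4], see, e.g., [5, 6].

Tranninger, Niederwieser, Seeber and Horn [1] unify these designs by means of the special coordinate basis (SCB) [7]. In this basis, the unknown inputs drive integrator chains whose lengths $q_i$ are the orders of the infinite zeros. Each chain receives Levant's differentiator or Moreno's fixed-time version [8], and hence $q_i$ non-Lipschitz injections. It is argued in [1] that the number of differentiation operations is thereby minimal. The derivatives on which the state depends are indeed fixed by the system. This leaves open whether each of them needs a nonlinear element of its own.

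Later optimality results concern other quantities, such as the order of prescribed-time observers under the rank condition [9] or the best accuracy of causal differentiators [10]. The closest earlier work steers a short chain through a single switched input. The suboptimal algorithm [11] does so for length two by detecting and storing extrema of the output, and a hybrid scheme for length three is given in [12]. For arbitrary length, [13] approximates the derivatives by delayed outputs, which requires an infinite-dimensional memory.

This paper shows that one relay and the integral of its output suffice for a chain of any length. The relay gain may be any number above the input bound, and the accuracy under noise has the same order as for Levant's differentiator. Consequently, the $q_1+\dots+q_k$ injections that [1] assigns to the $k$ chains of length at least two can be replaced by $k$ relays. The price is $k$ additional integrators and time-varying switching functions. A matching lower bound holds for all observers with locally bounded injections and a locally Lipschitz output map.

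The main idea is to use the integral of the relay output twice. Its coarse motion follows an ideal state feedback, while its small offset from a fine lattice serves as a register in which that feedback is computed. Several ingredients are classical: Korobov's controllability function [14], differentiation by integral kernels [15], approximation by bilinear systems [16], periodic switching functions [17], dither [18], and the contraction argument for homogeneous inclusions [19].

Section 2 states the problem and Section 3 collects known facts. Section 4 treats a single chain. Section 5 contains the lower bound and the observers that attain it. Examples and open questions follow in Sections 6 and 7.

**Notation:** $J_q$ is the $q\times q$ upper shift matrix, $B_q$ is the last unit vector of $\mathbb R^q$, and $\Lambda_\lambda=\operatorname{diag}(\lambda^q,\dots,\lambda)$. The Euclidean norm is $|\cdot|$, and $\operatorname{sat}$ is the saturation to $[-1,1]$. Relays are modeled by $\operatorname{Sign}a=\{\operatorname{sign}a\}$ for $a\ne0$ and $\operatorname{Sign}0=[-1,1]$. Convergence statements hold for all absolutely continuous solutions of the resulting inclusions, and therefore for all Filippov solutions. Inputs and noises are measurable.

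## 2 Problem Statement

Consider the system

$$
\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad t\ge0, \tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$, where $[B^T\ D^T]$ and $[C\ D]$ have full row rank. An input is admissible if it takes values in a given compact box with nonempty interior. Throughout, (1) is strongly detectable, i.e., $y\equiv0$ implies $x(t)\to0$ for every input.

An *observer with $r$ injections* is a system of any finite order of the form

$$
\dot z=f(t,z,y)+G(t,z,y)v,\qquad v\in V(t,z,y)\subset\mathbb R^r,\qquad \hat x=h(t,z,y). \tag{2}
$$

The maps $f$, $G$ and $h$ are locally Lipschitz. The map $V$ is upper semicontinuous with nonempty compact convex values, and hence locally bounded. Thus $r$ counts the scalar signals through which non-Lipschitz operations act. All observers in [1] have this form.

Let $\tilde x=x-\hat x$, and let $\tilde x_{\mathrm d}$ be its component in subsystem (d) of the SCB recalled below.

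**Definition 1.** Observer (2) is *exact* if, for all initial states $x(0)$ and $z(0)$, there is a time $T_f$ with the following property. For every admissible input, every solution extends to $[0,\infty)$ and satisfies $\tilde x(t)\to0$ and $\tilde x_{\mathrm d}(t)=0$ for $t\ge T_f$. It is a *fixed-time* observer if, in addition, $\tilde x(t)=0$ for $t\ge T_f$ and $T_f$ is independent of the initial states.

Exactness is the property achieved in [1] for strongly detectable systems. The goal is to find the least $r$ for which it can be achieved.

## 3 Preliminaries

### 3.1 The Special Coordinate Basis

The SCB, with the triangular coupling established in [1, Theorem 1], is recalled in

**Proposition 1** ([7], [1]). *After nonsingular state, input and output transformations, system (1) has the input $(u_0,u_{\mathrm d})$, the output $y=(y_0,y_{\mathrm d},y_{\mathrm b})$ with $y_0=C_0x+u_0$, and the dynamics*

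$$
\begin{aligned}
\dot x_{\mathrm a}&=A_{\mathrm a}x_{\mathrm a}+H_{\mathrm a}y,\\
\dot x_{\mathrm b}&=A^\star_{\mathrm b}x_{\mathrm b}+H_{\mathrm b}y, & y_{\mathrm b}&=C_{\mathrm b}x_{\mathrm b},\\
\dot x_{\mathrm d,i}&=J_{q_i}x_{\mathrm d,i}+B_{q_i}(F_ix+u_{\mathrm d,i})+H_iy,\qquad & y_{\mathrm d,i}&=x_{\mathrm d,i,1},
\end{aligned} \tag{3}
$$

*for $i=1,\dots,m_{\mathrm d}$, where $m_{\mathrm d}=m-\operatorname{rank}D$ and $q_1\ge\dots\ge q_{m_{\mathrm d}}\ge1$. Moreover:*

*i) $A_{\mathrm a}$ is Hurwitz, and $x_{\mathrm a}$ is absent if and only if (1) is strongly observable.*

*ii) $x_{\mathrm b}\in\mathbb R^{n_{\mathrm b}}$, the matrix $A^\star_{\mathrm b}$ is block diagonal with shift matrices as blocks, and $C_{\mathrm b}$ selects the first state of each block.*

*iii) The scalar $F_ix$ involves only $x_{\mathrm a}$, $x_{\mathrm b}$ and $x_{\mathrm d,1},\dots,x_{\mathrm d,i-1}$.*

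These coordinates are used from now on, and $\Delta_i$ denotes the maximum of $|u_{\mathrm d,i}|$ over the input box. The number of *unmatched inputs* is

$$
k=\#\{i:q_i\ge2\}=m+\operatorname{rank}D-\operatorname{rank}\begin{bmatrix}CB&D\\D&0\end{bmatrix}. \tag{4}
$$

The second equality holds because, in the SCB, the block matrix has rank $2\operatorname{rank}D+m_{\mathrm d}-k$. Hence $k$ is the defect in the rank condition of Hautus.

### 3.2 A Relay State Feedback

For $q\ge2$ and $0\le\Delta<1$, consider the chain

$$
\dot\xi=J_q\xi+B_q(d-v),\qquad |d|\le\Delta. \tag{5}
$$

A function $\Theta$ is called homogeneous if $\Theta(\Lambda_\lambda\xi)=\lambda\Theta(\xi)$ for all $\lambda>0$. Korobov's construction [14] yields

**Lemma 1.** *There are continuous homogeneous functions $\sigma$ and $\Theta$, with $\Theta$ positive definite, such that every solution of (5) with $v\in\operatorname{Sign}\sigma(\xi)$ satisfies $\Theta(\xi(t))\le\max\{\Theta(\xi(0))-t,\,0\}$.*

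*Proof.* Let $g(t)=\exp(-J_qt)B_q$ and $R=\operatorname{diag}(q,\dots,1)$. The matrices $W=\int_0^1(1-t)gg^T\,dt$ and $W_0=\int_0^1gg^T\,dt$ are positive definite. Since $\dot g=-J_qg$ and $t\dot g=(R-I)g$, integration by parts gives

$$
J_qW+WJ_q^T=B_qB_q^T-W_0,\qquad RW+WR=W_0.
$$

For $\xi\ne0$, put $\zeta=\Lambda_\Theta^{-1}\xi$ and $\psi=W^{-1}\zeta$, and define $\Theta>0$ by

$$
\zeta^TW^{-1}\zeta=\frac{4(1-\Delta)^2}{B_q^TW^{-1}B_q}. \tag{6}
$$

As a function of $\Theta$, the left side decreases from $\infty$ to $0$ with derivative $-\psi^TW_0\psi/\Theta<0$. Thus $\Theta$ is well defined, homogeneous and smooth for $\xi\neq0$. Set $\sigma=\Theta B_q^T\psi$ and $\Theta(0)=\sigma(0)=0$.

The Cauchy–Schwarz inequality and (6) give $|B_q^T\psi|\le2(1-\Delta)$. Differentiating (6) along a solution gives

$$
(\dot\Theta+1)\,\psi^TW_0\psi=(B_q^T\psi)^2+2B_q^T\psi\,(d-v)\le|B_q^T\psi|\bigl(|B_q^T\psi|-2(1-\Delta)\bigr)\le0 .
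$$

Hence $\dot\Theta\le-1$ at almost all times with $\xi\ne0$. ∎

By homogeneity, $\Theta(\xi)$ lies between two positive multiples of $\max_j|\xi_j|^{1/(q-j+1)}$.

## 4 A Single Relay for a Chain of Any Length

Suppose now that only $e=\xi_1$ is measured, with noise $\eta$. The chain (5) is closed by the first order system

$$
\dot w=v,\qquad v\in\operatorname{Sign}s(t,e+\eta,w). \tag{7}
$$

For continuous $s$, solutions exist and can be continued for all future times. The central result is

**Theorem 1.** *For every $q\ge2$ and $0\le\Delta<1$, there are a function $s\in C^\infty(\mathbb R^3)$ with $s(t,0,w)\equiv0$ and a constant $c>0$ with the following property. For all $t_0\in\mathbb R$ and $N\ge0$, every solution of (5), (7) that starts at time $t_0$ and has $|\eta|\le N$ satisfies*

$$
\Theta(\xi(t))\le cN^{1/q}\qquad\text{for all }t\ge t_0+4\Theta(\xi(t_0)). \tag{8}
$$

In particular, without noise $\xi$ vanishes after a finite time that is independent of $w(t_0)$.

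### 4.1 Imitation of the State Feedback

On bounded sets, (7) can imitate the feedback of Lemma 1 without access to any derivative of $e$. This is made precise in

**Lemma 2.** *For every integer $M\ge1$, there are a continuous function $s_M:\mathbb R^3\to\mathbb R$ and a number $\eta_M\in(0,1]$ with the following property. Let $\varsigma\in\{-1,1\}$, and suppose that on an interval $[t_1,t_2]$ of length at most $M$:*

*i) $e$ is of class $C^{q-1}$ and $e^{(q-1)}$ is $2$-Lipschitz;*

*ii) $\xi=(e,\dots,e^{(q-1)})$ satisfies $|\xi|\le M$ and $\varsigma\sigma(\xi)\ge1/M$;*

*iii) $|\eta|\le\eta_M$ and $\dot w\in\operatorname{Sign}s_M(t,e+\eta,w)$.*

*Then $\varsigma\,(w(t_2)-w(t_1))\ge t_2-t_1-1/M$.*

The proof is given in the Appendix. Since $|\dot w|\le1$, the conclusion says that the relay output is close to $\operatorname{sign}\sigma(\xi)$ in the mean.

### 4.2 Proof of Theorem 1

*Step 1: The switching function.* Rescaled copies of $s_M$ are placed in layers that accumulate at $e=0$. The layer boundaries move in such a way that $e$ cannot follow them.

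For $\lambda\in2^{\mathbb Z}$, let

$$
\rho_\lambda(t)=\lambda^q+\frac3{q!}\operatorname{dist}(t,\lambda\mathbb Z)^q,\qquad S_\lambda=\{(t,e,w):\rho_\lambda(t)<|e|<\rho_{2\lambda}(t)\}.
$$

The function $\rho_\lambda$ is continuous and piecewise polynomial, with $|\rho_\lambda^{(q)}|=3$ on each piece. Since $\lambda^q\le\rho_\lambda<2\lambda^q$, the open sets $S_\lambda$ are disjoint. So are the two open sets

$$
\Omega_\pm=\bigcup_\lambda\{(t,e,w)\in S_\lambda:\ \pm s_M(t/\lambda,e/\lambda^q,w/\lambda)>0\}.
$$

Every open set is the positivity set of a nonnegative $C^\infty$ function. Taking the difference of two such functions gives a smooth $s$ that is positive on $\Omega_+$, negative on $\Omega_-$ and zero elsewhere. In particular, $s(t,0,w)=0$.

By construction, the closed loop is invariant under

$$
(t,\xi,w,\eta)\mapsto(\lambda t,\Lambda_\lambda\xi,\lambda w,\lambda^q\eta),\qquad\lambda\in2^{\mathbb Z}. \tag{9}
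$$

It remains to choose $M$.

*Step 2: Contraction.* The claim is that, for some $M$, all solutions with $|\eta|\le\eta_M/M$ and $\Theta(\xi(t_0))\le2$ satisfy

$$
\Theta(\xi)\le3\ \text{ on }[t_0,t_0+2],\qquad \Theta(\xi(t_0+2))\le1. \tag{10}
$$

Suppose not. For each $M$, take a solution that violates (10), with initial time $t_M$. Shift its time interval to $[0,2]$, subtract the initial value from $w$, and call the result $(\xi^M,w^M)$.

These functions are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to some $(\xi,w)$. By a diagonal argument, one may also assume that, for every $\lambda$, the periodic functions $\rho_\lambda(t_M+\cdot)$ converge uniformly to a translate $\bar\rho_\lambda$ of $\rho_\lambda$.

In the limit, $\dot\xi_j=\xi_{j+1}$ for $j<q$, the function $w$ is $1$-Lipschitz, and $\xi_q+w$ is $\Delta$-Lipschitz. Hence $\xi$ solves (5) with $v=\dot w\in[-1,1]$, and $e=\xi_1$ satisfies $|e^{(q)}|\le2$.

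The derivative of an absolutely continuous function vanishes almost everywhere on the zero set of that function. Repeated use of this fact has two consequences:

- At almost every time with $e=0$, one has $\xi=0$ and thus $\sigma(\xi)=0$.
- At almost every time with $|e|=\bar\rho_\lambda$, one has $|e^{(q)}|=3$. These times therefore form a null set.

Thus almost every time with $\sigma(\xi)\ne0$ is interior to an interval $[t_1,t_2]$ on which

$$
\bar\rho_\lambda<|e|<\bar\rho_{2\lambda}\qquad\text{and}\qquad\varsigma\sigma(\xi)>0
$$

for a fixed $\lambda$ and a fixed sign $\varsigma$. The noises tend to zero. Hence, for large $M$, the argument of the switching function along the $M$-th solution stays in $S_\lambda$ during $[t_M+t_1,t_M+t_2]$.

Rescale this piece of the original solution by (9) with the factor $1/\lambda$. Since $\lambda$ is fixed, it meets all hypotheses of Lemma 2 for large $M$. In particular, its noise is at most $\lambda^{-q}\eta_M/M\le\eta_M$. Therefore

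$$
\varsigma\,(w^M(t_2)-w^M(t_1))\ge t_2-t_1-\lambda/M .
$$

In the limit, this forces $\dot w=\varsigma$ almost everywhere on $[t_1,t_2]$.

It follows that $v\in\operatorname{Sign}\sigma(\xi)$ almost everywhere on $[0,2]$. Lemma 1 gives $\Theta(\xi(t))\le2-t$. By uniform convergence, the $M$-th solution satisfies (10) for large $M$ in the subsequence, which is a contradiction.

*Step 3: Iteration.* Fix $M$ as in Step 2 and put $N_0=\eta_M/M$. By (9) and (10), every $\lambda\in2^{\mathbb Z}$ with $N\le N_0\lambda^q$ satisfies

$$
\Theta(\xi(t))\le2\lambda\quad\Longrightarrow\quad\Theta(\xi)\le3\lambda\text{ on }[t,t+2\lambda]\ \text{ and }\ \Theta(\xi(t+2\lambda))\le\lambda. \tag{11}
$$

Let $\lambda_*$ be any such number and write $\Theta_0=\Theta(\xi(t_0))$. Once $\Theta\le2\lambda_*$ holds, (11) keeps $\Theta\le3\lambda_*$ forever.

If $\Theta_0>2\lambda_*$, choose $\lambda\in2^{\mathbb Z}$ with $\lambda<\Theta_0\le2\lambda$ and apply (11) with $\lambda,\lambda/2,\dots,\lambda_*$. This takes a time less than $4\lambda<4\Theta_0$. In either case, $\Theta(\xi(t))\le3\lambda_*$ for $t\ge t_0+4\Theta_0$. Taking the infimum over $\lambda_*$ proves (8) with $c=6N_0^{-1/q}$, also for $N=0$. ∎

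### 4.3 Limits of the Construction

Neither the state $w$ nor the irregular shape of the switching set can be avoided in (7), as shown in

**Proposition 2.** *Let $q\ge2$, and let $s$ be any continuous function for which (8) holds with $N=0$. Then $\operatorname{sign}s$ depends on $w$ in every neighborhood of every point $(t_0,0,w_0)$. In particular, $s$ is not real analytic.*

*Proof.* Suppose that $\operatorname{sign}s(t,e,w)=\operatorname{sign}s(t,e,w_0)$ in a box around $(t_0,0,w_0)$, and let $d=0$. Choose $\tau>0$ and then $\varepsilon>0$ small enough for two conditions to hold. First, $4\Theta\le\tau$ on the ball $|\xi|\le\varepsilon$. Second, all motions with $|v|\le1$ that start in this ball with $w(t_0)=w_0$ keep $(t,e,w)$ in the box until time $t_0+\tau$.

Let the polynomials $P_j$ converge locally uniformly to $s(\cdot,\cdot,w_0)$. For $v=\tanh(jP_j(t,\xi_1))$, the flow of (5) preserves volume, because $q\ge2$. Hence some solution starting in the ball has $|\xi(t_0+\tau)|\ge\varepsilon$. A uniform limit of such solutions as $j\to\infty$ solves (5), (7) and contradicts (8).

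Finally, let $s\not\equiv0$ be analytic. Then $s=e^l\bar s$ for some integer $l\ge0$ and an analytic $\bar s$ with $\bar s(\cdot,0,\cdot)\not\equiv0$. Near a point of the plane $e=0$ at which $\bar s\ne0$, the sign of $s$ does not depend on $w$. ∎

## 5 Observer Design

### 5.1 Lower Bound on the Number of Injections

**Theorem 2.** *Every exact observer of the form (2) has $r\ge k$.*

*Proof.* Fix initial states and let $T=T_f$. On $[0,T]$, apply the center of the input box as a constant input, and fix one solution. A subscript $T$ denotes values along it at time $T$.

For $\mu\in\mathbb R^k$ with $|\mu|\le\mu_0$, continue the input as follows. Add $\mu_i$ to $u_{\mathrm d,i}$ for $i\le k$, and set $u_0(t)=y_0(T)-C_0x(t)$, which keeps $y_0$ constant. For small $\mu_0>0$, these inputs are admissible on a common interval $[T,T+\tau_0]$. Afterwards the constant input is resumed. For each $\mu$, choose a continuation of the observer solution. Since $V$ is locally bounded, $\tau_0$ can be reduced so that all continuations satisfy $|v|\le v_0$ on this interval, for some constant $v_0$.

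Let $\Pi x=(x_{\mathrm d,1,q_1},\dots,x_{\mathrm d,k,q_k})$. At time $T$, the parameter $\mu$ enters only the right derivatives of these $k$ states. None of them is an entry of $y_{\mathrm d}$ or $y_{\mathrm b}$, because $q_i\ge2$. Hence there are vectors $a$ and $a'$, independent of $\mu$, such that

$$
\begin{aligned}
\Pi x(T+\tau)&=\Pi x_T+\tau(a+\mu)+O(\tau^2),\\
y(T+\tau)&=y_T+\tau a'+O(\tau^2),\\
z(T+\tau)&=z_T+\tau(f_T+G_T\bar v)+O(\tau^2),
\end{aligned}
$$

uniformly in $\mu$. Here $\bar v=\bar v(\mu,\tau)$ is the mean of $v$ over $[T,T+\tau]$.

On the ball $|v|\le v_0$ in $\mathbb R^r$, define

$$
\Psi_\tau(v)=\frac{\Pi h\bigl(T+\tau,\ z_T+\tau(f_T+G_Tv),\ y_T+\tau a'\bigr)-\Pi x_T}{\tau}-a .
$$

For small $\tau$, these maps are uniformly Lipschitz and uniformly bounded, since $h$ is locally Lipschitz and $\Pi h_T=\Pi x_T$. Exactness at time $T+\tau$ gives $\Psi_\tau(\bar v(\mu,\tau))=\mu+O(\tau)$.

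Along a sequence $\tau\to0$, the maps converge uniformly to a Lipschitz map. Its image is compact and thus contains the ball $|\mu|\le\mu_0$ of $\mathbb R^k$. Lipschitz maps do not increase Hausdorff dimension, so $r\ge k$. ∎

### 5.2 Relay Observer for Strongly Detectable Systems

For $i\le k$, choose any gain $\kappa_i>\Delta_i$ and a number $\Delta_i'\in(\Delta_i,\kappa_i)$. Let $s_i$ be the function of Theorem 1 for $q=q_i$ and $\Delta=\Delta_i'/\kappa_i$. Choose $L_{\mathrm b}$ such that $A_{\mathrm b}^\star-L_{\mathrm b}C_{\mathrm b}$ is Hurwitz. The following observer keeps the linear part of [1] and replaces its nonlinear injection:

$$
\begin{aligned}
\dot{\hat x}_{\mathrm a}&=A_{\mathrm a}\hat x_{\mathrm a}+H_{\mathrm a}y,\\
\dot{\hat x}_{\mathrm b}&=A_{\mathrm b}^\star\hat x_{\mathrm b}+H_{\mathrm b}y+L_{\mathrm b}(y_{\mathrm b}-C_{\mathrm b}\hat x_{\mathrm b}),\\
\dot{\hat x}_{\mathrm d,i}&=J_{q_i}\hat x_{\mathrm d,i}+B_{q_i}(F_i\hat x+v_i)+H_iy,\qquad \dot w_i=v_i &&(i\le k),\\
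\hat x_{\mathrm d,i}&=y_{\mathrm d,i} &&(i>k),
\end{aligned} \tag{12}
$$

$$
v_i\in\kappa_i\operatorname{Sign}s_i\Bigl(t,\ \frac{y_{\mathrm d,i}-\hat x_{\mathrm d,i,1}}{\kappa_i},\ \frac{w_i}{\kappa_i}\Bigr). \tag{13}
$$

**Theorem 3.** *System (12), (13) is an exact observer with $k$ injections and order at most $n+k$. Moreover, there are $c_*,N_*>0$ such that, if $y$ is measured with an error of norm at most $N\in(0,N_*]$, then after a finite time*

$$
|\tilde x_{\mathrm a}|+|\tilde x_{\mathrm b}|\le c_*N,\qquad|\tilde x_{\mathrm d,i,j}|\le c_*N^{(q_i-j+1)/q_i}\quad\text{for all }i,j. \tag{14}
$$

*Proof.* Without noise, $\tilde x_{\mathrm a}$ and $\tilde x_{\mathrm b}$ decay exponentially, independently of the input, and $\tilde x_{\mathrm d,i}=0$ for $i>k$. For $i\le k$,

$$
\dot{\tilde x}_{\mathrm d,i}=J_{q_i}\tilde x_{\mathrm d,i}+B_{q_i}(u_{\mathrm d,i}+F_i\tilde x-v_i). \tag{15}
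$$

Assume that the errors of chains $1,\dots,i-1$ vanish after a time depending only on $\tilde x(0)$. By Proposition 1 iii), $|F_i\tilde x|\le\Delta_i'-\Delta_i$ holds after another such time. The error at that time is bounded in terms of $\tilde x(0)$, because the error system is linear with the bounded inputs $u_{\mathrm d}$ and $v$. From then on, Theorem 1 applies to $\xi=\tilde x_{\mathrm d,i}/\kappa_i$ and $w=w_i/\kappa_i$ with $N=0$. Induction on $i$ proves exactness.

Now let $y+\eta$ be measured. The bounds for subsystems (a) and (b) and for $i>k$ are immediate. For $i\le k$, the term $-H_i\eta$ is added to (15). Choose a row $K_i$ such that $J_{q_i}-B_{q_i}K_i$ is Hurwitz and, for the analysis only, let

$$
\dot\zeta=(J_{q_i}-B_{q_i}K_i)\zeta-H_i\eta,\qquad\zeta(0)=0 .
$$

Then $\zeta=O(N)$ uniformly in time. The vector $\xi=(\tilde x_{\mathrm d,i}-\zeta)/\kappa_i$ obeys (5), (7) with the disturbance $(u_{\mathrm d,i}+F_i\tilde x+K_i\zeta)/\kappa_i$ and the noise $(\zeta_1+\eta_{\mathrm d,i})/\kappa_i=O(N)$. If (14) holds for the preceding chains and $N_*\le1$ is small, this disturbance is eventually bounded by $\Delta_i'/\kappa_i$. Theorem 1 then gives (14) for chain $i$. ∎

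**Remark 1.** Theorem 1 holds for every initial time. Hence $t$ in (13) may be replaced by a state $z_0$ with $\dot z_0=1$ and arbitrary initial value. This gives a time-invariant observer with the same $k$ relays.

### 5.3 Fixed-Time Observer for Strongly Observable Systems

Fixed-time convergence requires gains that grow with the error. As in [20], they are used only during an initial phase of prescribed length.

**Lemma 3.** *Let $q\ge2$, $\bar\Delta\ge0$ and $T>0$. There is an upper semicontinuous map $V(t,e,w)$, whose values are nonempty compact intervals and equal $\{0\}$ for $t<0$, with the following property. Every solution of*

$$
\dot\xi=J_q\xi+B_q(d-v),\qquad\dot w=v\in V(t,\xi_1,w),\qquad|d|\le\bar\Delta,
$$

*that starts at $t=0$ extends to $[0,\infty)$ and satisfies $\xi(t)=0$ for $t\ge T$.*

*Proof.* Take $\kappa>\bar\Delta$, and take $s$ and $c$ from Theorem 1 with $\Delta=\bar\Delta/\kappa$. By homogeneity, there is a $c'$ with $\Theta(4^q\xi)\le c'\Theta(\xi)$ for all $\xi$. Put

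$$
\varepsilon=\frac1{4cc'},\qquad T_j=2^{-j}T,\qquad\kappa^{(j)}=4^{qj}\kappa,\qquad\Gamma=\frac1{\kappa(\varepsilon T)^{2q}},
$$

and define

$$
V=\begin{cases}
\min\{\kappa^{(j)},\Gamma e^2\}\operatorname{Sign}s(t,e/\kappa^{(j)},w/\kappa^{(j)}), & T_{j+1}<t<T_j,\ j\ge1,\\
\kappa\operatorname{Sign}s(t,e/\kappa,w/\kappa), & t>T_1 .
\end{cases}
$$

At the instants $0,T_1,T_2,\dots$, let $V=[-\kappa-\Gamma e^2,\ \kappa+\Gamma e^2]$. Then $V$ is upper semicontinuous, so solutions exist locally. They cannot escape, since $V$ is bounded on $t\ge t'$ for every $t'>0$.

It suffices to show that

$$
\Theta\bigl(\xi(T_{j+1})/\kappa^{(j)}\bigr)\le T_{j+1}/4\qquad\text{for all }j\ge0, \tag{16}
$$

because the case $j=0$ and Theorem 1 give $\xi(t)=0$ for $t\ge2T_1=T$.

A given solution is bounded near $t=0$. The left side of (16) is therefore $O(4^{-j})$, and (16) holds for all large $j$.

Suppose that it holds for some $j\ge1$. On $(T_{j+1},T_j)$, the gain equals $\kappa^{(j)}$ unless $|e|/\kappa^{(j)}<(\varepsilon T_j)^q$. Set $\eta=-e/\kappa^{(j)}$ at these exceptional times and $\eta=0$ otherwise. Since $s(t,0,w)=0$, the pair $(\xi,w)/\kappa^{(j)}$ solves (5), (7) on this interval with $N=(\varepsilon T_j)^q$. The interval has length $T_{j+1}$, so Theorem 1 gives $\Theta(\xi(T_j)/\kappa^{(j)})\le c\varepsilon T_j$. Hence

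$$
\Theta\bigl(\xi(T_j)/\kappa^{(j-1)}\bigr)\le cc'\varepsilon T_j=T_j/4,
$$

which is (16) for $j-1$. ∎

Subsystem (b) needs no injection of its own, since it can be attached to the first chain. This leads to

**Theorem 4.** *Let (1) be strongly observable with $k\ge1$. For every $T_f>0$, there is a fixed-time observer with $k$ injections, order at most $n+k$ and convergence time at most $T_f$.*

*Proof.* Subsystem (a) is absent. Let $\bar x=(x_{\mathrm b},x_{\mathrm d,1})$ and $q=n_{\mathrm b}+q_1$. The first state of every chain in $\bar x$ is measured. Hence $\operatorname{diag}(A_{\mathrm b}^\star,J_{q_1})\bar x$ differs from $J_q\bar x$ by a linear function of $y$, and

$$
\dot{\bar x}=J_q\bar x+B_q(a^T\bar x+u_{\mathrm d,1})+\bar Hy
$$

for some $a$ and $\bar H$, with $\bar x_1$ measured. The triangular change of coordinates

$$
x'_j=\bar x_j-\sum_{l=1}^{j-1}a_{q-l+1}\bar x_{j-l},\qquad j=1,\dots,q,
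$$

gives $\dot x'=J_qx'+B_qu_{\mathrm d,1}+H'y$ for some $H'$, with $x'_1=\bar x_1$.

The dynamics now have the form (3) without subsystems (a) and (b), with a longer first chain and with $F_1=0$. Use (12) for this representation. Let $V_i$ be the map of Lemma 3 for the length of chain $i$, the bound $\Delta_i$ and $T=T_f/k$. Replace (13) by

$$
v_i\in V_i\bigl(t-(i-1)T,\ e_i,\ w_i\bigr),
$$

where $e_i$ is the measured error in the first state of chain $i$.

If the errors of the preceding chains vanish for $t\ge(i-1)T$, then so does $F_i\tilde x$. By (15) and Lemma 3, the error of chain $i$ then vanishes for $t\ge iT$. The claim follows by induction. ∎

Unlike the fixed-time observer of [1], this observer uses a schedule tied to the initial time.

### 5.4 Summary of the Results

Theorems 2 to 4 combine into

**Corollary 1.** *For a strongly detectable system (1), the least number of injections of an exact observer (2) is the rank defect $k$ in (4). If the system is strongly observable and $k\ge1$, the least number for a fixed-time observer is also $k$.*

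Table 1 compares these numbers with [1]. In both designs, chains of length one in subsystem (d) are read directly from the output.

**Table 1.** Number of non-Lipschitz injections for $k\ge1$.

| System and convergence | Design of [1], order $\le n$ | Least number, attained with order $\le n+k$ |
|---|---|---|
| strongly detectable, exact | $q_1+\dots+q_k$ | $k$ |
| strongly observable, fixed-time | $n_{\mathrm b}+q_1+\dots+q_k$ | $k$ |

## 6 Examples

For a pure integrator chain, the last observer state already integrates the relay output and can serve as $w$. No additional state is then needed.

**Corollary 2.** *Let $q\ge2$ and $\kappa>L\ge0$. There are $s\in C^\infty(\mathbb R^3)$ and $c_*>0$ with the following property. Let $y=\varphi+\eta$, where $\varphi^{(q-1)}$ is $L$-Lipschitz and $|\eta|\le N$ for some $N\ge0$. Then every solution of*

$$
z^{(q)}\in\kappa\operatorname{Sign}s\Bigl(t,\ \frac{y-z}{\kappa},\ \frac{z^{(q-1)}}{\kappa}\Bigr)
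$$

*satisfies $|z^{(j)}-\varphi^{(j)}|\le c_*N^{(q-j)/q}$ for $j=0,\dots,q-1$ after a finite time that depends only on the initial errors.*

*Proof.* Apply Theorem 1 with $\Delta=L/\kappa$, $e=(\varphi-z)/\kappa$ and $w=z^{(q-1)}/\kappa$. ∎

This differentiator has the same number of states as Levant's and the same noise exponents, which are optimal [4, 10]. It uses one injection in place of $q$.

As a multivariable example, consider the eighth order system in [1, Section 6]. It has $q_1=3$ and $q_2=2$, and the observer given there contains two sign terms and three fractional powers. Theorem 3 yields an exact observer of order ten with two relays and no fractional powers. By Theorem 2, no observer (2) with a single injection is exact for this system, regardless of its order.

## 7 Discussion and Outlook

The orders of the infinite zeros determine which output derivatives an exact observer has to recover. The number of non-Lipschitz injections that it needs depends only on how many of these orders exceed one.

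The count concerns the number of injections and not the effort of evaluating them. The switching functions oscillate ever faster as the output error tends to zero, and the parameter $M$ comes from a compactness argument. The noise constants may therefore be very large, and no practical advantage over the observers of [1] is claimed.

Proposition 2 excludes analytic switching functions for the structure (7) with the estimate (8), but not for all observers (2). The least number of injections under a regularity restriction, such as semialgebraic data, is left open. So is the question whether $k$ injections and order at most $n$ can always be achieved together.

## Appendix: Proof of Lemma 2

Put $\varepsilon=1/M$ and $\tau=1/(18M^2)$. Time is divided into cycles $[j\tau,(j+1)\tau]$, $j\in\mathbb Z$. A short first phase of each cycle displaces $w$ from a lattice point by approximately a small multiple of $\sigma(\xi)$. The second phase amplifies this displacement to a full lattice step. Steps 1 to 3 construct a continuous vector field with this behavior, and Step 4 realizes it by a relay. All choices are uniform over the signals $e$ that satisfy i) and $|\xi|\le M$.

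**Step 1: Evaluation of $\sigma$ by a scalar bilinear system.** By the Stone–Weierstrass theorem, there is a finite sum

$$
P(\xi)=\sum_{l=1}^{\ell}c_l\exp(a_l^T\xi)\qquad\text{with}\qquad|P-\sigma|\le\varepsilon/4\ \text{ on }|\xi|\le M.
$$

Put $a_{\ell+1}=0$. For $0<\tau_1\le\tau^2$, divide $[0,\tau_1]$ into $2\ell$ equal slots. Choose a continuous function $\beta$, supported in the interiors of the odd slots, with integral $c_l$ over slot $2l-1$. Choose a continuous function $\alpha$, supported in the interiors of the even slots, such that

$$
\int_{\text{slot }2l}\alpha(t)\frac{t^{i-1}}{(i-1)!}\,dt=(a_l-a_{l+1})_i\quad(i=1,\dots,q),\qquad\int|\alpha|\,dt=O(\tau_1^{1-q}).
$$

To obtain $\alpha$, fix continuous functions $\alpha_{l,1},\dots,\alpha_{l,q}$, supported inside slot $2l$ of the unit interval, that are biorthogonal to the monomials $t^{i-1}/(i-1)!$. They exist because the monomials are linearly independent on that slot. Then take

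$$
\alpha(t)=\sum_{l,i}(a_l-a_{l+1})_i\,\tau_1^{-i}\alpha_{l,i}(t/\tau_1).
$$

On $[0,\tau_1]$, the signal $e$ differs from its Taylor polynomial of degree $q-1$ at $0$ by at most $2\tau_1^q/q!$. Therefore

$$
\int_{\text{slot }2l}\alpha e\,dt=(a_l-a_{l+1})^T\xi(0)+O(\tau_1).
$$

The solution of $\dot\omega=\alpha(t)e(t)\omega+\beta(t)$ with $\omega(0)=0$ thus satisfies

$$
\omega(\tau_1)=\sum_{l=1}^\ell c_l\exp\Bigl(\sum_{j=l}^\ell\int_{\text{slot }2j}\alpha e\,dt\Bigr)=P(\xi(0))+O(\tau_1).
$$

Fix $\tau_1$ so small that

$$
|\omega(\tau_1)-\sigma(\xi(0))|\le\varepsilon/2. \tag{17}
$$

Then fix $E\ge1$ such that $|\omega(t)|\le E$ and $\exp\int_0^t\alpha e\le E$ on $[0,\tau_1]$ for all signals under consideration.

**Step 2: Amplification.** Let $\delta=\tau-2\tau_1>0$. Let $\theta$ be the triangular wave with $\theta(w)=w$ for $|w|\le\delta/2$ and $\theta(w+\delta)=-\theta(w)$. Choose $\gamma>0$ with

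$$
2\gamma E\le\delta/2,\qquad\gamma\,(2EM\max|\alpha|+\max|\beta|)\le1, \tag{18}
$$

and put $r_0=\gamma\varepsilon/(4E)$. Let $\chi\ge0$ be continuous, supported in $(\tau_1,\tau)$, and at least $1/r_0$ on an interval of length $\delta$. This is possible because $\tau-\tau_1>\delta$. For $0\le t\le\tau$, define

$$
\phi(t,e,w)=\operatorname{sat}\bigl[(\alpha(t)e+\chi(t))\,\theta(w)+\gamma\beta(t)\bigr],
$$

and extend $\phi$ to all $t$ by $\phi(t+\tau,e,w)=\phi(t,e,w+\delta)$.

This function vanishes at the ends of each cycle, so it is continuous. It has period $2\tau$ in $t$ and $2\delta$ in $w$. On $|e|\le M+1$, it is uniformly continuous and has a Lipschitz constant $L_\phi$ with respect to $w$. Consider

$$
\dot{\bar w}=\phi(t,e(t),\bar w). \tag{19}
$$

Suppose that $|\bar w(0)|\le r_0$ and $\varsigma\sigma(\xi(0))\ge\varepsilon$. On $[0,\tau_1]$, the solution is

$$
\bar w(t)=\gamma\omega(t)+\bar w(0)\exp\int_0^t\alpha e .
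$$

Indeed, this function is bounded by $2\gamma E$, so by (18) both $\theta$ and $\operatorname{sat}$ act as the identity along it. By (17),

$$
r_0\le\gamma\varepsilon/4\le\varsigma\bar w(\tau_1)\le\delta/2 .
$$

On $[\tau_1,\tau]$, equation (19) reads $\dot{\bar w}=\operatorname{sat}(\chi\theta(\bar w))$. Since $\theta$ is odd and positive on $(0,\delta)$, the quantity $\varsigma\bar w$ is nondecreasing and cannot pass the equilibrium $\delta$. It has unit speed whenever $\chi\ge1/r_0$ and $\varsigma\bar w\in[r_0,\delta-r_0]$. Consequently, $|\bar w(\tau)-\varsigma\delta|\le r_0$.

By the symmetries of $\phi$, the same argument applies to every cycle $[j\tau,(j+1)\tau]\subset[t_1,t_2]$. For all integers $i\equiv j\pmod 2$, it gives

$$
|\bar w(j\tau)-i\delta|\le r_0\quad\Longrightarrow\quad|\bar w((j+1)\tau)-(i+\varsigma)\delta|\le r_0 . \tag{20}
$$

Since $i+\varsigma\equiv j+1\pmod2$, this implication can be iterated.

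**Step 3: Arbitrary initial values.** Let $\bar w$ be any solution of (19) on $[t_1,t_2]$. Let $\nu$ be the number of complete cycles in this interval, so that $t_2-t_1-2\tau\le\nu\tau\le M$.

If $\nu\ge1$, let the first of them start at $j\tau$. Choose $i\equiv j\pmod2$ with $0\le\varsigma(\bar w(j\tau)-i\delta)<2\delta$. By (20), the solution that starts at $i\delta$ advances by at least $\nu\delta-r_0$ in the direction $\varsigma$ during these cycles. Solutions of the scalar equation (19) do not cross. Hence $\bar w$ advances by at least $\nu\delta-r_0-2\delta\ge\nu\delta-3\tau$.

The rest of the interval has length at most $2\tau$, and $|\phi|\le1$. Therefore, also for $\nu=0$,

$$
\varsigma\,(\bar w(t_2)-\bar w(t_1))\ge\nu\delta-5\tau\ge t_2-t_1-7\tau-2M\tau\ge t_2-t_1-\varepsilon/2 . \tag{21}
$$

The second inequality uses $\delta=\tau-2\tau_1$ and $\tau_1\le\tau^2$.

**Step 4: Realization by a relay.** Let $\operatorname{tri}(t)=4\operatorname{dist}(t,\mathbb Z)-1$. For a constant $a$, the mean of $\operatorname{sign}(a-\operatorname{tri}(t))$ over any interval of unit length is $\operatorname{sat}a$. With $\tau_2>0$ still to be chosen, set

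$$
s_M(t,e,w)=\phi(t,e,w)-\operatorname{tri}(t/\tau_2).
$$

Let $w$ satisfy iii). Consider a subinterval of $[t_1,t_2]$ of length $\tau_2$, and let $a\in[-1,1]$ be the value of $\phi(t,e(t),w(t))$ at its left end. Since $|\dot e|\le M$ and $|\dot w|\le1$, both $\phi(t,e,w)$ and $\phi(t,e+\eta,w)$ stay within some $\varrho$ of $a$ on this subinterval. By uniform continuity, $\varrho$ can be chosen independently of the signals and the subinterval, with $\varrho\to0$ as $\tau_2,\eta_M\to0$.

Almost everywhere on the subinterval,

$$
\operatorname{sign}\bigl(a-\varrho-\operatorname{tri}(t/\tau_2)\bigr)\le\dot w\le\operatorname{sign}\bigl(a+\varrho-\operatorname{tri}(t/\tau_2)\bigr).
$$

The mean of $\dot w$ is therefore within $\varrho$ of $a$. Summing over subintervals gives

$$
\Bigl|w(t)-w(t_1)-\int_{t_1}^t\phi(t',e(t'),w(t'))\,dt'\Bigr|\le2\varrho M+2\tau_2\qquad(t_1\le t\le t_2).
$$

Let $\bar w$ solve (19) with $\bar w(t_1)=w(t_1)$. Gronwall's inequality yields

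$$
|w-\bar w|\le(2\varrho M+2\tau_2)\exp(L_\phi M)\qquad\text{on }[t_1,t_2].
$$

Choose $\tau_2$ and $\eta_M\le1$ so small that this bound is at most $\varepsilon/2$. Together with (21), this proves the lemma. ∎
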